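\documentclass[12pt]{article}
\usepackage{amsmath}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\begin{document}
\title{A Short Coverage Proof for Partially Identified Ecological Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: Ecological inference (EI) seeks to recover the behavior of groups from totals reported by geographic unit. For a model with linear contextual effects, Jiang, King, Schmaltz and Tanner (2018) proposed a confidence interval for the district level parameter with asymptotic coverage at least $\Phi(x)$. We give a simpler proof of their result. Their lower and upper bounds come in pairs, and a fixed weighted average of each pair estimates the district level parameter. The weight is one of the voting probabilities in the model. Coverage then follows from the central limit theorem and a union bound, with no analysis of which estimated bound is the tightest. The same argument gives a coverage guarantee when bounds are tied.

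\medskip
MSC2010 Classification Codes: 62P25, 62F25

\section{Introduction}

In the basic problem of ecological inference (EI), every precinct reports a candidate's share of the vote and the share of its voters who are black. We would like to know the candidate's share $B$ among all black voters of the district. The bound of Duncan and Davis (1953; hereafter DD) always contains $B$ but is often wide. The regression of Goodman (1953) gives a point estimate by ruling out contextual effects, that is, dependence of a group's behavior on the composition of its precinct. Kuriwaki and McCartan (2026) review the assumptions behind such point estimates, and Elzayn et al.\ (2026) narrow the DD bound by sign restrictions.

Jiang, King, Schmaltz and Tanner (2018; hereafter JKST) allow linear contextual effects, which leaves one slope $w_1$ unidentified. Their main result, Proposition 4 of that paper, says that a certain interval $CI_x$ covers $B$ with asymptotic probability at least $\Phi(x)$, where $\Phi$ is the standard normal distribution function.

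Their proof has two stages. The first bounds $w_1$ through three propositions, using conditional expectations of the DD bounds, Jensen's inequality, an optimization over the context and a passage to the limit. The second encloses $B$ between two unobservable random bounds. It shows that the maximum and minimum defining these bounds are eventually attained at the same indices as their estimates, and it distinguishes cases by the end point to which $B$ is close. The online appendix to the journal version (Jiang et al.\ 2020) starts from the same construction, without the tuning parameter $\lambda$. We know of no other proof.

In this paper we replace the inequalities for $w_1$ by an equation. Each lower bound has an upper partner, and the relative position of $w_1$ between the two is a voting probability $\pi_j$. The bounds on $w_1$ therefore say only that $0\le\pi_j\le1$. The same $\pi_j$ gives the position of $B$ between the corresponding estimated bounds, up to an asymptotically normal error. Hence a pair can miss $B$ with non-vanishing probability only if $\pi_j$ is 0 or 1. The tie-breaking conditions of JKST allow at most one such pair.

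Several ingredients are borrowed. The interval, the residual decomposition of $B$, the bound on the residual variance by its range, and the addition of two standard errors are due to JKST. One-sided critical values for a partially identified parameter go back to Imbens and Manski (2004). Viewing a bound as a family of point estimates indexed by an unidentified quantity is standard in sensitivity analysis (Vansteelandt et al.\ 2006). Counting binding constraints is familiar from moment inequalities (Rosen 2008), and Chernozhukov, Lee and Rosen (2013) widen each bound before intersecting.

This paper contributes the following:
\begin{description}
\item 1. A complete proof of the coverage result from two identities, the central limit theorem and a union bound. It treats every $\lambda\in[0,1]$, every $x>0$, weighted regression, and both versions of the bounds together, and it uses no proposition of JKST.
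\item 2. A guarantee that survives ties: the asymptotic coverage is at least $1-k\Phi(-x)$, where $k$ counts the $\pi_j$ equal to 0 or 1.
\end{description}

Section \ref{model} sets out the model. Sections \ref{slope} and \ref{district} prove the two identities, and Section \ref{coverage} states the coverage result. Section \ref{examples} gives examples, Section \ref{limits} examines the regularity conditions, and Section \ref{disc} compares the two proofs. The limit argument is in Appendix A.

\section{The model and its quadratic regression}\label{model}

Precinct $i=1,\dots,p$ has $N_i\ge0$ voters, of whom a fraction $X_i\in[0,1]$ are black. The candidate's unobserved shares among its black and other voters are $\beta_i^b,\beta_i^w\in[0,1]$. We observe $N_i$, $X_i$ and
\begin{equation}\label{account}
T_i=X_i\beta_i^b+(1-X_i)\beta_i^w .
\end{equation}
We drop the index $i$ for a generic precinct. Fix a range $A$, which is either $[l,u]$ with $0<l<u<1$, or $(0,1)$.

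\begin{assm}\label{linear} (Linear contextual effects.)
The vectors $(N_i,X_i,\beta_i^b,\beta_i^w)$ are iid. For constants $w_0,w_1,b_0,b_1$, the model
\[
\begin{aligned}
E(\beta^w\mid N,X=t)&=m_w(t)\equiv w_0+w_1t,\\
E(\beta^b\mid N,X=t)&=m_b(t)\equiv b_0+b_1t
\end{aligned}
\]
holds on the support of $(N,X)$ and for every $t\in A$.
\end{assm}

Put $c_1=b_0-w_0+w_1$, $d_1=b_1-w_1$, $\theta=(w_0,c_1,d_1)^T$ and $z=(1,X,X^2)^T$. Substitution gives
\begin{equation}\label{means}
E(T\mid N,X)=z^T\theta,\qquad m_b(t)=w_0+c_1+d_1t-w_1(1-t).
\end{equation}
For weights $\rho_i=\rho(N_i,X_i)\ge0$, let $\hat Q=p^{-1}\sum_i\rho_iz_iz_i^T$. The least squares estimate of $\theta$ and its sandwich variance are
\[
\hat\theta=\hat Q^{-1}\frac1p\sum_i\rho_iz_iT_i,\qquad
V=\frac1p\,\hat Q^{-1}\Big(\frac1p\sum_i\rho_i^2\hat e_i^2z_iz_i^T\Big)\hat Q^{-1},
\]
where $\hat e_i=T_i-z_i^T\hat\theta$. JKST use the law of large numbers and asymptotic normality without listing conditions for them. We write the usual conditions out, and return to them in Section \ref{limits}.

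\begin{assm}\label{regular} (Regularity.)
$E[(NX)^2]$ and $E[\rho^2]$ are finite, and $Q=E(\rho zz^T)$ is nonsingular.
\end{assm}

\section{Locating the non-identified $w_1$ between its bounds}\label{slope}

The bounds on $w_1$ form $J$ pairs
\[
wl_j=gl_j^0+g_j^T\theta,\qquad wu_j=gu_j^0+g_j^T\theta,\qquad j=1,\dots,J,
\]
and we put $wl=\max_jwl_j$ and $wu=\min_jwu_j$. A pair is specified by a group and a point $t$:
\[
\begin{array}{c|ccc|c}
\text{pair}&g_j^T&gl_j^0&gu_j^0&\pi_j\\ \hline
(w,t)&(-1,0,0)/t&0&1/t&m_w(t)\\
(b,t)&(1,1,t)/(1-t)&-1/(1-t)&0&1-m_b(t)
\end{array}
\]
For $A=[l,u]$ the $J=4$ pairs are $(w,l),(b,l),(w,u),(b,u)$. For $A=(0,1)$ the $J=2$ pairs are $(w,1),(b,0)$. These are the coefficients listed in Section 5 of JKST, whose vectors $gl_j$ and $gu_j$ both equal $g_j$. We have added the last column.

\begin{prop}\label{locw}
Under Assumption \ref{linear}, each $\pi_j$ lies in $[0,1]$, and
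\[
w_1=(1-\pi_j)\,wl_j+\pi_j\,wu_j .
\]
In particular, $wl\le w_1\le wu$.
\end{prop}

Proof: For $t\in A$, the numbers $m_w(t)$ and $m_b(t)$ are means of proportions, so they lie in $[0,1]$. By continuity this also holds at the end points of $A$. For a pair $(w,t)$, the right side is $\{m_w(t)-w_0\}/t=w_1$. For a pair $(b,t)$, it is $\{w_0+c_1+d_1t-m_b(t)\}/(1-t)$, which is $w_1$ by (\ref{means}). The last claim follows since $wl_j<wu_j$. Q.E.D.

\section{Applying the location of $w_1$ to the district level parameter}\label{district}

With $a_i=N_iX_i/\sum_nN_nX_n$, the district level parameter is $B=\sum_ia_i\beta_i^b$. Fix $\lambda\in[0,1]$ and let
\[
r=\sum_ia_i(1-X_i),\quad h_0=\lambda\sum_ia_iT_i,\quad
h=\sum_ia_i\{(1,1,X_i)^T-\lambda z_i\}.
\]

\begin{defn} (The regression bounds of JKST.)
For $j=1,\dots,J$,
\[
\hat BL_j=h_0-r\,gu_j^0+(h-rg_j)^T\hat\theta,\qquad
\hat BU_j=h_0-r\,gl_j^0+(h-rg_j)^T\hat\theta .
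\]
\end{defn}

If $\pi_j$ were known, we could estimate $B$ by
\[
M_j=\pi_j\,\hat BL_j+(1-\pi_j)\,\hat BU_j .
\]
To express its error, write $Y_i=\beta_i^b-\lambda T_i$, $\epsilon_i=Y_i-E(Y_i\mid N_i,X_i)$ and $R=\sum_ia_i\epsilon_i$.

\begin{prop}\label{locB}
Under Assumption \ref{linear}, for every $j$,
\[
B-M_j=R-(h-rg_j)^T(\hat\theta-\theta).
\]
\end{prop}

Proof: By (\ref{means}), $\sum_ia_iE(Y_i\mid N_i,X_i)=h^T\theta-rw_1$. Therefore
\[
B=h_0+\sum_ia_iY_i=h_0+h^T\theta-rw_1+R.
\]
By Proposition \ref{locw}, $\pi_jgu_j^0+(1-\pi_j)gl_j^0=w_1-g_j^T\theta$. Therefore
\[
M_j=h_0-r(w_1-g_j^T\theta)+(h-rg_j)^T\hat\theta .
\]
Subtract the second display from the first. Q.E.D.

\section{Asymptotic coverage of the confidence interval for $B$}\label{coverage}

Let $\kappa_i=(1+\lambda)/2-\lambda X_i$ and
\[
S_1=\Big(\sum_ia_i^2\kappa_i^2\Big)^{1/2},\qquad
SE_j=S_1+\sqrt{(h-rg_j)^TV(h-rg_j)} .
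\]
Thus $SE_j$ is the common value of $SL_j$ and $SU_j$ in JKST. The DD bound is
\[
DD=\left[\frac{\sum_iN_i\max\{0,T_i-(1-X_i)\}}{\sum_iN_iX_i},\
\frac{\sum_iN_i\min\{T_i,X_i\}}{\sum_iN_iX_i}\right].
\]
Let $\hat j$ be any index maximizing $\hat BL_j$, and $\tilde j$ any index minimizing $\hat BU_j$. The interval of JKST is
\[
CI_x=[\hat BL_{\hat j}-x\,SE_{\hat j},\ \hat BU_{\tilde j}+x\,SE_{\tilde j}]\cap DD .
\]

\begin{prop}\label{main}
Let $x>0$ and $\lambda\in[0,1]$. Suppose that Assumptions \ref{linear} and \ref{regular} hold, and that
\begin{description}
\item (i) $P\{NX(1-X)>0\}>0$.
\end{description}
If $k$ is the number of indices $j$ with $\pi_j\in\{0,1\}$, then
\begin{equation}\label{general}
\liminf_{p\to\infty}P(B\in CI_x)\ge1-k\,\Phi(-x).
\end{equation}
Suppose further that
\begin{description}
\item (ii) each of $\max_jwl_j$ and $\min_jwu_j$ is attained at only one index;
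\item (iii) $wl\ne wu$.
\end{description}
Then $k\le1$, and so
\begin{equation}\label{jkst}
\liminf_{p\to\infty}P(B\in CI_x)\ge\Phi(x).
\end{equation}
\end{prop}

Conditions (i)--(iii) are the tie-breaking conditions of JKST, and (\ref{jkst}) is their Proposition 4. Appendix A contains the proof.

\begin{rem}
We have $k=0$ exactly when $wl<w_1<wu$. The coverage then tends to 1, as JKST remark in their Appendix A. By (\ref{general}), this does not require (ii).
\end{rem}

\section{Analytic examples}\label{examples}

Two examples from Section 6 of JKST violate the tie-breaking conditions but are covered by (\ref{general}). In both, $X$ is uniform on $A=(0,1)$, and $N$ and $\rho$ are positive constants.

\begin{description}
\item Example 1: $\beta^b=\tau(1-X)$ and $\beta^w=1-\tau X$, with $0<\tau<1$. Here $wl_1=wl_2=-1$ and $wu_1=wu_2=0$, so (ii) fails. Since $\pi_1=\pi_2=1-\tau$, we have $k=0$ and the coverage tends to 1.
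\item Example 2: $\beta^b=0$ and $\beta^w=1-X$. Here $wl=wu=-1$, so (iii) fails. Since $\pi_1=0$ and $\pi_2=1$, we have $k=2$, and (\ref{general}) guarantees the two-sided level $2\Phi(x)-1$.
\end{description}

\section{Generality and limitation of the argument}\label{limits}

The moment condition on $NX$ is already implicit in JKST, whose proof uses the law of large numbers and the rate $S_1=O_{\rm p}(p^{-1/2})$. At $\lambda=0$,
\[
4pS_1^2=\frac{p^{-1}\sum_i(N_iX_i)^2}{(p^{-1}\sum_iN_iX_i)^2},
\]
so for $0<E(NX)<\infty$ that rate is equivalent to $E[(NX)^2]<\infty$. Moreover, (\ref{jkst}) is false if precinct sizes are left unrestricted.

\begin{description}
\item Example 3: Take $A=(0,1)$, $\lambda=0$, $\rho=1$ and $\beta^w=0$. Let $X$, $\beta^b$ and $N$ be independent, with $X$ uniform on $A$, $\beta^b$ uniform on $\{0,1\}$, and $N\ge1$ with $P(N>n)\sim1/\log n$. Then Assumption \ref{linear} and (i)--(iii) hold, and $V=O_{\rm p}(1/p)$. For positive iid variables with a slowly varying tail, the ratio of the maximum to the sum tends to 1 in probability (Darling 1952). So $B$ differs by $o_{\rm p}(1)$ from the $\beta_i^b$ of the largest precinct, which equals 1 with probability $1/2$. But $\hat BU_1=1/2+o_{\rm p}(1)$ and $S_1\le1/2$, so $CI_x$ lies below $(1+x)/2+o_{\rm p}(1)$. For $0<x<1$, the limiting coverage is at most $1/2<\Phi(x)$.
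\end{description}

The conditions on $\rho$ serve only to prove the two limits (\ref{clt}) and (\ref{sandwich}) below, which JKST take as given. The proof therefore applies to any other weighting scheme for which those limits hold. Their hypothesis $V=O_{\rm p}(1/p)$ follows from (\ref{sandwich}). Like the original result, ours concerns a fixed distribution and a fixed range $A$, and we do not claim uniformity over distributions.

\section{Discussion}\label{disc}

Proposition \ref{locw} supplies, by substitution, everything that the original proof takes from its three preliminary propositions. Proposition \ref{locB} compares $B$ directly with the estimated bounds, so no unobservable bounds for $B$ are needed. The union bound handles all pairs at once, so the behavior of $\hat j$ and $\tilde j$ is irrelevant, as is the question of which end point is near $B$. The normal approximation is common to both proofs. It is asserted in JKST and proved in Step 1 below. Conditions (ii) and (iii) play no part in any limit and are used only to show that $k\le1$.

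\section*{REFERENCES}
\begin{description}
\item Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. Econometrica 81, 667--737.
\item Darling, D. A. (1952). The influence of the maximum term in the addition of independent random variables. Transactions of the American Mathematical Society 73, 95--107.
\item Duncan, O. D. and Davis, B. (1953). An alternative to ecological correlation. American Sociological Review 18, 665--666.
\item Elzayn, H., Goldin, J., Guage, C., Ho, D. and Morton, C. (2026). Monotone ecological inference. Political Analysis, doi:10.1017/pan.2026.10048.
\item Goodman, L. (1953). Ecological regressions and behavior of individuals. American Sociological Review 18, 663--664.
\item Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. Econometrica 72, 1845--1857.
\item Jiang, W., King, G., Schmaltz, A. and Tanner, M. A. (2018). Ecological regression with partial identification. arXiv:1804.05803.
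\item Jiang, W., King, G., Schmaltz, A. and Tanner, M. A. (2020). Ecological regression with partial identification. Political Analysis 28, 65--86. Online appendix at https://gking.harvard.edu/files/appendix.pdf.
\item Kuriwaki, S. and McCartan, C. (2026). The role of confounders and linearity in ecological inference: a reassessment. arXiv:2601.07668.
\item Rosen, A. M. (2008). Confidence sets for partially identified parameters that satisfy a finite number of moment inequalities. Journal of Econometrics 146, 107--117.
\item Vansteelandt, S., Goetghebeur, E., Kenward, M. G. and Molenberghs, G. (2006). Ignorance and uncertainty regions as inferential tools in a sensitivity analysis. Statistica Sinica 16, 953--979.
\end{description}

\section*{Appendix A: A proof of the coverage bounds in Proposition \ref{main}}

We write $\Rightarrow$ for convergence in distribution. Other limits of random quantities are in probability. By (i), $\mu=E(NX)>0$. By the law of large numbers, $\hat Q\to Q$, and $h$ and $r$ have constant limits, that of $r$ being positive by (i). We may thus ignore the event that $\hat Q$ is singular or $\sum_iN_iX_i(1-X_i)=0$, whose probability tends to 0.

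\medskip\noindent
{\em Step 1: $SE_j\to0$, and $Z_j\equiv(B-M_j)/SE_j\Rightarrow N(0,\sigma_j^2)$ with $0\le\sigma_j\le1$.}

With $e_i=T_i-z_i^T\theta$, we have
\[
\hat\theta-\theta=\hat Q^{-1}\frac1p\sum_i\rho_iz_ie_i,\qquad
R=\frac{p^{-1}\sum_iN_iX_i\epsilon_i}{p^{-1}\sum_iN_iX_i}.
\]
The residuals $e$ and $\epsilon$ are bounded and have mean zero given $(N,X)$. The central limit theorem for the iid vectors $(\rho_iz_ie_i,\,N_iX_i\epsilon_i)$ therefore gives
\begin{equation}\label{clt}
\sqrt p\,(\hat\theta-\theta,\,R)\Rightarrow(G,H),
\end{equation}
a centered, possibly degenerate, normal vector with
\[
{\rm var}(G)=Q^{-1}E(\rho^2e^2zz^T)Q^{-1},\qquad {\rm var}(H)=E[(NX\epsilon)^2]/\mu^2 .
\]
As $z$ and $e$ are bounded and $\hat\theta\to\theta$, we have $\max_i|\hat e_i^2-e_i^2|\to0$. Since $E[\rho^2]<\infty$, the law of large numbers yields
\begin{equation}\label{sandwich}
pV\to{\rm var}(G).
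\end{equation}
Next, (\ref{account}) gives
\[
\big|Y-\tfrac{1-\lambda}2\big|
=\big|(1-\lambda X)(\beta^b-\tfrac12)-\lambda(1-X)(\beta^w-\tfrac12)\big|\le\kappa .
\]
So $E(\epsilon^2\mid N,X)\le\kappa^2$, and
\[
\sqrt p\,S_1\to s\equiv\sqrt{E[(NX\kappa)^2]}\,/\mu\ \ge\ {\rm sd}(H).
\]
Here $s>0$ by (i), because $\kappa\ge(1-X)/2$. These limits show that $SE_j\to0$. If $q$ is the limit of $h-rg_j$, then Proposition \ref{locB} and Slutsky's theorem give
\[
Z_j\Rightarrow\frac{H-q^TG}{s+{\rm sd}(q^TG)} .
\]
This limit is centered normal. Its standard deviation is at most 1 by the triangle inequality.

\medskip\noindent
{\em Step 2: The union bound.}

By (\ref{account}), $X\beta^b$ lies in both $[0,X]$ and $[T-(1-X),T]$, so $B\in DD$ always. Hence $B\notin CI_x$ requires $B>\hat BU_j+x\,SE_j$ or $B<\hat BL_j-x\,SE_j$ for some $j$. Put $W_j=(\hat BU_j-\hat BL_j)/SE_j$. By the definition of $M_j$, these $2J$ events are
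\[
Z_j>x+\pi_jW_j,\qquad -Z_j>x+(1-\pi_j)W_j,\qquad j=1,\dots,J.
\]
Now $W_j\ge r/SE_j\to\infty$, and its coefficients $\pi_j$ and $1-\pi_j$ are nonnegative constants. By Step 1, an event with a positive coefficient has probability tending to 0. An event with coefficient zero has limiting probability $\Phi(-x/\sigma_j)\le\Phi(-x)$, read as 0 if $\sigma_j=0$. Exactly $k$ coefficients are zero, and adding the probabilities proves (\ref{general}).

Finally, by Proposition \ref{locw}, $\pi_j=0$ forces $w_1=wl_j=wl$, and $\pi_j=1$ forces $w_1=wu_j=wu$. By (ii), each of these happens for at most one index, and by (iii) they cannot both happen. Thus $k\le1$, which proves (\ref{jkst}). Q.E.D.

\end{document}
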